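# Optimal Online Learning Under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In online classification, an adversary presents $T$ instances one at a time, and a learner predicts each label before seeing it. For a class of Littlestone dimension $d$, the two extreme cases are understood. The optimal regret is $\Theta(d)$ when some concept labels every instance correctly, and $\Theta(\sqrt{dT})$ when the labels are arbitrary. Ben-David, Pál and Shalev-Shwartz [BPS09] studied the case in between, where the instances remain adversarial and the labels of a concept are flipped at random. The known fast rates for this model, under Massart or Tsybakov noise, depend on $d\log T$ in place of $d$. Whether this logarithm is needed has remained open.

We determine the optimal regret. Suppose that at most $N(q)$ rounds have flip probability $(1-q)/2$ or more. We give a single learner, which knows neither $N$ nor $T$, whose regret is at most a constant times
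$$\sum_{j\ge 0}2^jd\,\ln\Big(1+\frac{N(2^{-j})}{4^jd}\Big).$$
We also give a class on which this is optimal for every $N$ that permits flip probability $1/4$ in all rounds. Under Tsybakov noise with exponent $\alpha$ the logarithm disappears, and every class has minimax regret $\Theta(d^{1/(2-\alpha)}T^{(1-\alpha)/(2-\alpha)})$. Under Massart noise a logarithm is necessary. Our learner builds on the noise isolation technique that Hanneke, Wang and Xu [HWX26] developed for i.i.d. data. In place of noisy regions of the instance space, it isolates noisy rounds as they arrive.

## 1 Introduction

Online learning studies prediction without statistical assumptions on the instances. A concept class $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ is fixed. In round $t$ the learner receives $x_t\in\mathcal X$, predicts $\hat y_t$, and then observes the label $y_t$. Its performance is measured by the regret
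$$R_T=\sum_{t=1}^T\mathbb 1(\hat y_t\ne y_t)-\min_{h\in\mathcal H}\sum_{t=1}^T\mathbb 1(h(x_t)\ne y_t).$$

**Realizable and agnostic learning.** Littlestone [Lit88] showed that when the labels agree with a concept, the optimal deterministic mistake bound is a combinatorial parameter $d$ of $\mathcal H$, now called the Littlestone dimension. For arbitrary labels, [BPS09] simulated $\mathcal H$ by about $T^d$ experts. This gave regret $O(\sqrt{dT\log T})$, against a lower bound of $\Omega(\sqrt{dT})$. Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev [ABD+21] closed that gap twelve years later by proving the upper bound $O(\sqrt{dT})$. Filmus, Hanneke, Mehalel and Moran [FHMM23] refined it to $\Theta(\sqrt{dk}+d)$ when the best concept makes $k$ mistakes.

**Learning with label noise.** If labels are flipped at a constant rate, then $k$ is linear in $T$, and these results only give regret of order $\sqrt T$. Random flips are, however, much less harmful than adversarial ones. Under Massart noise [MN06], every flip probability is at most $(1-\gamma)/2$. In this case [BPS09] showed that a learner can disagree with the target concept only $O(d\log T/\gamma^2)$ times in expectation.

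Tsybakov noise [MT99, Tsy04] also permits flip probabilities close to $1/2$, provided they are rare. Second-order bounds for prediction with experts give fast rates under conditions of this kind [GSE14, KGE16], and related rates hold for prediction with abstention [NZ20]. Wu, Grama and Szpankowski [WGS23] studied adversarial instances under general noise mechanisms. For finite classes under a Tsybakov condition, they determined the number of disagreements with the target up to logarithmic factors. These bounds depend on the number of experts, so applying them to a Littlestone class brings back the factor $\log T$.

For i.i.d. data, the corresponding logarithm was recently removed by Hanneke, Wang and Xu [HWX26], building on ideas from [BZ21, Han25]. They isolate nested regions of increasing noise and learn separately on the layers between them. Their construction estimates each region from one sample and uses it on another, so it needs a fixed distribution of instances.

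### 1.1 Our contributions

We say that round $t$ has *margin* $m_t\in[0,1]$ if its label is flipped with probability $(1-m_t)/2$. The adversary chooses the margins and hides them from the learner. Let
$$N_T(q)=|\{t\le T:m_t\le q\}|.$$

**Definition 1 (Noise Profile).** A *profile* is a nondecreasing function $N:(0,1]\to[0,T]$ with $N(1)=T$. An adversary *obeys* $N$ if almost surely $N_T(q)\le N(q)$ for all $q$. It obeys $N$ *in expectation* if $\mathbb E N_T(q)\le N(q)$ for all $q$. Two profiles are of special interest:

- *Massart noise* with margin $\gamma$ is $N(q)=T\,\mathbb 1(q\ge\gamma)$.
- *Tsybakov noise* with parameters $a\ge1$ and $\alpha\in(0,1)$ is $N(q)=\min\{T,\,aTq^{\alpha/(1-\alpha)}\}$.

To our knowledge, the best bounds that follow from earlier methods under Tsybakov noise are, for fixed $(a,\alpha)$,
$$\Omega\Big(d^{\frac1{2-\alpha}}\,T^{\frac{1-\alpha}{2-\alpha}}\Big)\qquad\text{and}\qquad O\Big((d\log T)^{\frac1{2-\alpha}}\,T^{\frac{1-\alpha}{2-\alpha}}\Big).$$
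We close this gap as a special case of a result about general profiles. For $D>0$, define
$$\Gamma_D(N)=\sum_{j\ge0}2^jD\,\ln\Big(1+\frac{N(2^{-j})}{4^jD}\Big).$$

**Informal Theorem.** *For every class of Littlestone dimension $d$, one learner has expected regret $O(\Gamma_d(N))$ for all horizons and all profiles $N$. For some class of dimension $d$, every learner has expected regret $\Omega(\Gamma_d(N))$ whenever $N(1/2)=T$. Moreover, for large $T$:*

- *Under Tsybakov noise, the minimax regret of every class is $\Theta\big(d^{\frac1{2-\alpha}}T^{\frac{1-\alpha}{2-\alpha}}\big)$.*
- *Under Massart noise with $\gamma\le 1/2$, the minimax regret of the hardest class is $\Theta\big(\frac d\gamma\ln(1+\frac{\gamma^2T}d)\big)$.*

Thus a logarithm is necessary in the noise model of [BPS09], but not under any Tsybakov condition. We also determine the optimal number of disagreements with the target in both models.

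We call the learner **F**orecast-based **I**solation of **R**ounds by **M**argin (**FIRM**). It takes no noise parameter, horizon or confidence level as input. Its guarantee also holds with high probability, and it retains regret $O(\sqrt{dT})$ when the labels are arbitrary.

### 1.2 Paper outline

Section 2 fixes the model and notation, and Section 3 explains the ideas informally. Section 4 presents the learner and proves the upper bound. Section 5 proves the lower bound and derives the Tsybakov and Massart rates. Section 6 lists some remaining questions. The supporting lemmas are proved in Appendices A and B.

## 2 Preliminaries

We write $\lesssim$ for inequality up to a universal constant. The *dyadic* numbers are $1,\frac12,\frac14,\dots$.

**The protocol.** In round $t$ the adversary, knowing the past, chooses an instance $x_t$, a *clean label* $y_t^*$ and a margin $m_t$. The learner sees only $x_t$ and makes a possibly randomized prediction $\hat y_t$. It then observes $y_t$, which equals $y_t^*$ with probability $(1+m_t)/2$, independently of the learner's current randomness. The clean labels must be realizable: for each $T$, some $h^*\in\mathcal H$ satisfies $h^*(x_t)=y_t^*$ for all $t\le T$.

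A *clean mistake* is a round with $\hat y_t\ne y_t^*$, and $M_T$ denotes the number of clean mistakes. Comparing the learner with $h^*$ gives
$$\mathbb ER_T\ \ge\ \mathbb E\sum_{t\le T}m_t\,\mathbb 1(\hat y_t\ne y_t^*).\tag{1}$$

In the *agnostic* protocol, the adversary chooses $y_t$ freely, without seeing the learner's current randomness. There we use the convention $N_T\equiv T$.

For a set $A$ of rounds, $R(A)$ denotes the regret computed on those rounds alone. It is subadditive over disjoint sets.

**Littlestone dimension.** Consider a complete binary tree whose internal nodes carry instances and whose two outgoing edges carry the labels $\pm1$. A class $V$ *shatters* the tree if every root-to-leaf path agrees with some concept of $V$. The largest depth of a shattered tree is $\mathrm{Ldim}(V)$, and $\mathrm{Ldim}(\emptyset)=-1$. We assume $1\le d=\mathrm{Ldim}(\mathcal H)<\infty$.

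Let $V_{x,y}=\{h\in V:h(x)=y\}$. Let $\mathrm{SOA}(V,x)$ be the label $y$ that maximizes $\mathrm{Ldim}(V_{x,y})$, with ties going to $+1$. If $V\neq\emptyset$, restricting $V$ to the other label strictly lowers its dimension [Lit88].

**Bettors.** A *bettor* starts with wealth $W_0=1$. In step $s$ it sees an instance $x_s$ and a reference label $b_s\in\{\pm1\}$, and places a stake $G_s\in\mathbb R$. An outcome $\xi_s\in[-2,2]$ is then revealed, and $W_s=W_{s-1}+G_s\xi_s$.

The *elementary bettor* with rate $\lambda\le1/4$ and directions $z_s\in\{0,\pm1\}$ stakes $\lambda z_sW_{s-1}$. Its wealth is always positive. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, it satisfies
$$\sum_{s\le n}z_s\xi_s\le4\lambda\sum_{s\le n}z_s^2+\frac{\ln W_n}\lambda.\tag{2}$$
A *mixture* of bettors places the average of their stakes, so its wealth is the average of their wealths.

We also use Ville's inequality: a nonnegative supermartingale that starts at a value at most $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

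## 3 Technical Overview

This section is informal, and we ignore the confidence parameter.

### 3.1 Proof of concepts

Suppose first that the margins were visible. We could then sort the rounds into layers by dyadic margin $q$ and learn on each layer separately. At margin $q$, it takes about $1/q^2$ observations to determine one clean label. A layer of $n$ rounds therefore contains about $q^2n$ effective observations, and one expects regret about $\frac dq\ln(1+q^2n/d)$ on it. Substituting $n\le N(q)$ and summing gives $\Gamma_d(N)$.

Under Tsybakov noise, let $q_*$ solve $q_*^2N(q_*)=d$. At margin $2^iq_*$ the logarithm is $O(1+i)$, while the factor in front of it is $2^{-i}d/q_*$. The sum is therefore $O(d/q_*)$. This is the mechanism found in [HWX26]: the noisiest layers are the most expensive, but they are too small to generate a logarithm.

We take a second insight from that paper, namely that the true margins are not needed. It suffices to construct nested sets $\Delta_0\supseteq\Delta_1\supseteq\cdots$ with two properties.

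1. Learning on the layer $\Delta_j\setminus\Delta_{j+1}$ is as easy as under Massart noise with margin $2^{-j}$.
2. The average true margin on $\Delta_j$ is $O(2^{-j})$, unless $\Delta_j$ is already small.

The second property and the noise condition together bound the size of $\Delta_j$.

### 3.2 Algorithmic design

In [HWX26], each $\Delta_j$ is a union of disagreement regions of near-optimal concepts. An online adversary need never return to such a region. Our sets $\Delta_j$ consist of rounds, and membership is decided before the label arrives.

In each round the learner makes a forecast $u_t\in[-1,1]$ of $y_t$. It predicts the sign of $u_t$, and it places the round in $\Delta_j$ when $|u_t|$ is below $2^{-j}$. With $\xi_t=y_t-u_t$, every concept $h$ satisfies
$$\mathbb 1(\hat y_t\ne y_t)-\mathbb 1(h(x_t)\ne y_t)=\xi_t\,\frac{h(x_t)-\hat y_t}2-|u_t|\,\mathbb 1(h(x_t)\ne\hat y_t).\tag{3}$$
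If the forecast errors $\xi_t$ behave like noise, both properties follow. On a layer, the last term of (3) acts as a Massart margin. On $\Delta_j$, no concept can correlate with the labels by much more than $2^{-j}$ per round, and this applies in particular to $h^*$.

We make the errors behave like noise by *defensive forecasting* [VTS05]: the learner simulates bettors and forecasts so that they cannot expect to profit. The randomization between two adjacent intervals comes from work on calibration [Fos99, GJN+22].

The bettors must certify a uniform Bernstein inequality whose logarithm is $\ln(1+q^2n/d)$. Here $n$ is the size of a set of rounds that is selected adaptively and is not known in advance. Lemma 3 provides this inequality. Its proof uses a horizon-free variant of the fractional covers of [ABD+21], together with chaining in the PAC-Bayesian form of [AB07]. Related uses of chaining in online regression appear in [RS14, GG15].

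Finally, the learner does not know how many levels it needs. It restarts with one more level whenever its observed regret reaches a budget, and the budget doubles each time.

## 4 Optimal Online Learner under Label Noise

We first define the bettors and then state the algorithm and its guarantee.

**Lazy experts.** An expert $g$ is specified by a set of *marked* steps. It maintains a class $V$, initially $\mathcal H$. In step $s$ it outputs $g_s=\mathrm{SOA}(V,x_s)$. If $s$ is marked, it then replaces $V$ by $V_{x_s,-g_s}$. These are essentially the experts of [BPS09].

For $\lambda\le1/4$, let $\pi_\lambda$ be the distribution on experts that marks step $s$ independently with probability
$$\rho_s=\frac d{s+d/\lambda^2}.$$

**The chaining bettor.** Let $\lambda=2^{-K-2}$ for an integer $K\ge0$. The bettor $\mathrm{Chain}(\lambda)$ is a mixture that gives weight $2^{-i-1}$ to component $i$, for $0\le i\le K$, and never bets the remaining weight.

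- Component $0$ mixes the elementary bettors with rate $\lambda$ and directions $(g_s-b_s)/2$, over $g\sim\pi_\lambda$.
- Component $i\ge1$ mixes the elementary bettors with rate $2^i\lambda$ and directions $(g_s-g'_s)/2$, over independent $g,g'\sim\pi_\lambda$.

Each stake depends on finitely many marks, so it is a finite sum.

**Cells.** In phase $J$, a *cell* is a pair $(b,j)\in\{\pm1\}\times\{0,\dots,J\}$. Its interval is $\{u:2^{-j-1}\le bu\le2^{-j}\}$ if $j<J$, and $\{u:0\le bu\le2^{-J}\}$ if $j=J$. These intervals cover $[-1,1]$. We order them from left to right, so consecutive intervals share an endpoint.

---

**Algorithm 1: Forecast-based Isolation of Rounds by Margin (FIRM)**

**Require:** the class $\mathcal H$ and its Littlestone dimension $d$.

**For** phases $J=0,1,2,\dots$:

1. For each $0\le j\le J$, start three fresh bettors, each of weight $2^{j-J}/6$:
   - $\mathsf A_j$ is $\mathrm{Chain}(2^{-j-3})$, active in rounds with $j_t=j$.
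   - $\mathsf B_j$ is $\mathrm{Chain}(2^{-j-3})$, active in rounds with $j_t\ge j$.
   - $\mathsf E_j$ is elementary with rate $2^{-j-3}$ and direction $\hat y_t$, active in rounds with $j_t\ge j$.
2. Receive $x_t$. For each cell $c$, compute the weighted sum $G_t(c)$ of the stakes that the active bettors would place if $(\hat y_t,j_t)=c$, with $\hat y_t$ as their reference label.
3. Choose a cell $(\hat y_t,j_t)$ and a forecast $u_t$ in its interval:
   - If $G_t(-1,0)\le0$, choose $(-1,0)$ and $u_t=-1$.
   - Otherwise, if $G_t(+1,0)\ge0$, choose $(+1,0)$ and $u_t=1$.
   - Otherwise, find consecutive cells with $G_t(c)>0\ge G_t(c')$. Let $u_t$ be their common endpoint. Choose between $c$ and $c'$ at random so that the expected value of $G_t$ is zero.
4. Predict $\hat y_t$ and observe $y_t$. The active bettors take one step with outcome $\xi_t=y_t-u_t$. The others ignore the round and do not advance their step counters.
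5. If the regret on the rounds of this phase has reached $2^J$, begin the next phase. Otherwise return to Step 2.

---

**Theorem 1.** *Let $\mathrm{Ldim}(\mathcal H)=d$, let $T\ge1$, and let $N$ be a profile. There is a universal constant $C$ for which Algorithm 1 satisfies the following.*

1. *If the adversary obeys $N$ in expectation, then $\mathbb ER_T\le C\,\Gamma_d(N)$.*
2. *If the adversary obeys $N$, then for each $\delta\in(0,1)$ we have $R_T\le C\,\Gamma_{d+\ln(1/\delta)}(N)$ with probability at least $1-\delta$.*

*In the agnostic protocol, both statements hold with $N\equiv T$.*

**Remark 1.** The proof uses $\mathcal H$ only through the SOA property. It therefore applies to partial concept classes, with regret on a set of rounds measured against the concepts defined on all of those rounds. One example is halfspaces with geometric margin $\rho$ in the unit ball of a Hilbert space, where $d\le\rho^{-2}$ by the Perceptron bound.

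The proof rests on a good event for each phase. Fix a phase $J$ and $\delta'\in(0,1)$, and put
$$L_j=\ln(12/\delta')+J-j.$$
At any moment, let $\Delta_j$ be the set of rounds of this phase played so far with $j_t\ge j$. The event $\mathcal E_J(\delta')$ says that after every round $\tau$ of the phase, and for all $0\le j\le J$:

- **(E1)** If $j<J$, then $R(\Delta_j\setminus\Delta_{j+1})\le72\cdot2^jd\ln\big(1+\frac{|\Delta_j|}{4^jd}\big)+352\cdot2^j(d+L_j)$.
- **(E2)** $R(\Delta_j)\le2^{1-j}|\Delta_j|+352\cdot2^j(d+L_j)$.
- **(E3)** $|\Delta_j|\le4N_\tau(2^{3-j})+352\cdot4^j(d+L_j)$.

The event holds vacuously if the phase never begins.

**Lemma 1.** *The event $\mathcal E_J(\delta')$ has probability at least $1-\delta'$.*

**Proof of Theorem 1 (given Lemma 1).** Fix a dyadic $p$ and $\delta\in(0,1)$. We first show that, with probability at least $1-\delta$,
$$R_T\lesssim U,\qquad\text{where}\quad U=\frac{d+\ln(1/\delta)}p+pN_T(p)+\Gamma_d(N_T).\tag{4}$$

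Write $p=2^{3-k}$ with $k\ge3$. By Lemma 1 and a union bound, with probability at least $1-\delta$ the events $\mathcal E_J(2^{k-J-1}\delta)$ hold for all $J\ge k$. Assume that they do, and consider a phase $J\ge k$ at any time up to $T$. For $j\le k$ we have $L_j\le\ln(24/\delta)+2(J-k)+(k-j)$, and hence
$$\sum_{j\le k}2^j(d+L_j)\lesssim2^k\big(d+\ln(1/\delta)+J-k\big).\tag{5}$$

Split the rounds of the phase into $\Delta_k$ and the layers $\Delta_j\setminus\Delta_{j+1}$ with $j<k$. For $3\le j<k$, insert (E3) into (E1) and use $\ln(1+v+w)\le\ln(1+v)+w$. This gives
$$R(\Delta_j\setminus\Delta_{j+1})\lesssim2^{j-3}d\ln\Big(1+\frac{N_T(2^{3-j})}{4^{j-3}d}\Big)+2^j(d+L_j).$$
The first expression on the right is term $j-3$ of $\Gamma_d(N_T)$. For $j\le2$, use $|\Delta_j|\le T$ in (E1), which gives the same bound with term $0$. For the remaining set, (E2) and (E3) give
$$R(\Delta_k)\lesssim pN_T(p)+2^k(d+L_k).$$
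Adding these bounds and using (5), the regret of the phase is at most $C_1U+C_12^k(J-k)$ for a universal constant $C_1$.

Choose a constant $i_0$ such that $C_1i\le2^{i-1}$ for all $i\ge i_0$. Suppose that phase $J$ is completed by time $T$.

- If $J\ge k+i_0$, then $2^J\le C_1U+2^{J-1}$, so $2^J\le2C_1U$.
- If $J<k+i_0$, then $2^J\le2^{i_0+3}/p\le2^{i_0+3}U$.

Thus every completed phase has $2^J\lesssim U$. Regret changes by at most one per round, so the regret of any phase $J$ is at most $2^J$. Summing over the completed phases and the current one proves (4).

Next we choose $p$. Given $D\ge d$, let $p$ be the largest dyadic number with $p^2N(p)\le D$. If $p=1$, then $T\le D$, and trivially $R_T\le T\le2D\ln(1+T/D)\le2\Gamma_D(N)$. If $p<1$, the term of $\Gamma_D(N)$ at margin $2p$ is at least $D\ln2/(2p)$. Therefore
$$pN(p)\le D/p\le3\Gamma_D(N).\tag{6}$$

For the second statement, take $D=d+\ln(1/\delta)$. The quantity $\Gamma_D(N)$ is nondecreasing in both $D$ and $N$, so (4) and (6) give the claim.

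For the first statement, take $D=d$. Integrating the tail bound (4) gives
$$\mathbb ER_T\lesssim\frac{d+1}p+p\,\mathbb EN_T(p)+\mathbb E\,\Gamma_d(N_T).$$
Jensen's inequality bounds the last term by $\Gamma_d(N)$, and (6) bounds the other two. ∎

Lemma 1 has two ingredients. The first says that the bettors cannot expect to gain against the forecasts.

**Lemma 2.** *Within each phase, the weighted total wealth of the bettors is a nonnegative supermartingale with initial value at most $1$.*

The second is deterministic. It says that the chaining bettor becomes rich whenever some concept is too well correlated with the outcomes.

**Lemma 3 (Sequential Uniform Bernstein Inequality).** *Run $\mathrm{Chain}(\lambda)$ for $n$ steps on any sequence $(x_s,b_s,\xi_s)$, and suppose that $\ln W_n\le w$ with $w\ge0$. Then every $h\in\mathcal H$ satisfies*
$$\sum_{s\le n}\xi_s\frac{h(x_s)-b_s}2\le4\lambda\sum_{s\le n}\mathbb 1(h(x_s)\ne b_s)+\frac{44d+9d\ln(1+n\lambda^2/d)+2w}\lambda.$$

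Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

## 5 Matching Lower Bounds

Let $\mathcal S_d$ be the class of functions $\mathbb N\to\{\pm1\}$ that are positive on at most $d$ points. Its Littlestone dimension is $d$. For a profile $N$, write $s(q)=q^2N(q)/d$.

**Theorem 2.** *For every profile $N$, there is an adversary for $\mathcal S_d$ that obeys $N$ and forces every learner to have*
$$\mathbb ER_T\gtrsim\sum_{\text{dyadic }q\le1/2}\frac dq\ln(1+s(q)).$$
*If $N(1/2)=T$, the right side is at least $\Gamma_d(N)/3$.*

We use two adversaries. The first is the tree adversary of [BPS09] with biased coins, and it works for every class.

**Lemma 4.** *Let $\mathrm{Ldim}(\mathcal H)=d$ and $q\le1/2$. There is an adversary that obeys $N$, uses only margins $q$ and $1$, and forces $\mathbb EM_T\ge\frac1{32}\min\{N(q),d/q^2\}$.*

The second adversary must collect regret at many margins while using only $d$ positive points. It shows the same point at successively smaller margins. It also keeps showing those negative points whose labels have so far looked positive, so the learner never becomes confident. With a single margin, this is an online form of the sparse-class argument of [MN06].

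**Lemma 5.** *Let $q_1<\dots<q_r\le1/2$, and suppose that the numbers $\ell_i=\ln s(q_i)$ satisfy $\ell_1\ge40$ and $\ell_{i+1}\ge2\ell_i$. There is an adversary for $\mathcal S_d$ that obeys $N$ and has the following property. For every learner and every $i$, the expected number of clean mistakes in rounds of margin $q_i$ is at least $d\ell_i/(2000q_i^2)$.*

**Proof of Theorem 2.** Call a dyadic $q\le1/2$ *low* if $s(q)<e^{40}$, and *high* otherwise.

For low $q$ we have $\ln(1+s(q))\le41\min\{s(q),1\}$. Hence the low terms sum to at most $41\sum_q\min\{qN(q),d/q\}$. When $q$ doubles, $qN(q)$ at least doubles and $d/q$ halves, so this last sum is at most four times its largest term. By Lemma 4 and (1), an adversary can force a constant fraction of that term.

If there are high values, let $q_1$ be the smallest. Let $q_{i+1}$ be the smallest dyadic $q\le1/2$ with $\ln s(q)\ge2\ell_i$, for as long as one exists. Assign each high $q$ to the largest $q_i\le q$. Then $\ln(1+s(q))\le3\ell_i$, so the high terms sum to at most $6\sum_id\ell_i/q_i$. By Lemma 5 and (1), an adversary can force a constant fraction of this sum.

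The better of the two adversaries proves the first claim. If $N(1/2)=T$, the omitted term satisfies $d\ln(1+T/d)\le4d\ln(1+T/(4d))$, which is twice the term at $q=1/2$. ∎

**Corollary 1 (Tsybakov Noise).** *If the adversary obeys the Tsybakov profile in expectation, Algorithm 1 satisfies*
$$\mathbb ER_T\lesssim\frac{d^{\frac1{2-\alpha}}(aT)^{\frac{1-\alpha}{2-\alpha}}}{1-\alpha},\qquad\mathbb EM_T\lesssim\frac{d^{\frac\alpha{2-\alpha}}(aT)^{\frac{2-2\alpha}{2-\alpha}}}{1-\alpha}.$$
*Suppose that $T/d$ exceeds a constant depending on $(a,\alpha)$. Then for every class of dimension $d$, an adversary obeying the profile forces at least $1/32$ of each numerator. For $\mathcal S_d$, the regret bound is tight including the factor $1/(1-\alpha)$.*

**Proof.** Put $\kappa=\frac{2-\alpha}{1-\alpha}$ and $q_*=(d/(aT))^{1/\kappa}$. The two numerators are $d/q_*$ and $d/q_*^2$, and $s(q)\le(q/q_*)^\kappa$.

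A term of $\Gamma_d(N)$ with $q\le q_*$ is at most $dq/q_*^2$. A term with $2^iq_*<q\le2^{i+1}q_*$ is at most $2^{-i}(1+\kappa(i+1))\,d/q_*$. Thus $\Gamma_d(N)\lesssim\kappa d/q_*$, and Theorem 1 gives the regret bound. By (1),
$$\mathbb EM_T\le\mathbb EN_T(q_*)+\mathbb ER_T/q_*\lesssim\kappa d/q_*^2.$$

When $T/d$ is large, we have $4q_*\le1/2$, and $s(q)=(q/q_*)^\kappa$ for all $q\le4q_*$. Lemma 4 at $q_*$, together with (1), gives the lower bounds for every class. In Theorem 2, the term at the dyadic $q\in[2q_*,4q_*)$ is at least $\kappa d\ln2/(4q_*)$, which gives the last claim. ∎

The same calculation with $a=1$ and $\alpha=0$ gives $\Gamma_D(N)\lesssim\sqrt{DT}$ for $N\equiv T$. Hence Algorithm 1 also attains the optimal agnostic regret.

**Corollary 2 (Massart Noise).** *Let $\gamma\le1/2$ and $T\ge d/\gamma^2$. Under Massart noise with margin $\gamma$, Algorithm 1 satisfies*
$$\mathbb ER_T\lesssim\frac d\gamma\ln\Big(1+\frac{\gamma^2T}d\Big),\qquad\mathbb EM_T\lesssim\frac d{\gamma^2}\ln\Big(1+\frac{\gamma^2T}d\Big).$$
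*For $\mathcal S_d$, both bounds are tight up to universal constants.*

**Proof.** The terms of $\Gamma_d(N)$ with $q<\gamma$ vanish. The term with $2^i\gamma\le q<2^{i+1}\gamma$ is at most
$$2^{-i}\,\frac d\gamma\Big(\ln\big(1+\tfrac{\gamma^2T}d\big)+(i+1)\ln4\Big).$$
Summing and applying Theorem 1 gives the regret bound, and (1) gives $\mathbb EM_T\le\mathbb ER_T/\gamma$. For the lower bounds, use Lemma 4 at $q=\gamma$ if $s(\gamma)<e^{40}$, and Lemma 5 with $r=1$ and $q_1=\gamma$ otherwise. ∎

## 6 Conclusion and Future Works

We determined the worst-case regret of online learning with randomly flipped labels, as a function of the Littlestone dimension and the noise profile. The proof shows that isolating noise by level does not require a distribution on the instances.

Several questions remain. Our lower bound omits the term $d\ln(1+T/d)$ of $\Gamma_d(N)$. This matters only when almost all margins are required to exceed $1/2$, and in the noise-free case the term is indeed unnecessary. A sharp formula in that regime would need a finer scale of margins near $1$. Our learner is also improper, whereas the learner of [HWX26] is proper, and we do not know whether a proper online learner can attain these rates. Finally, we make no claim of computational efficiency, and efficient versions for specific classes would be of interest.

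## Appendix A: Omitted proofs in Sections 4 and 5

**Proof of Lemma 2.** The weights sum to $3\sum_{j\le J}2^{j-J}/6<1$, and every bettor has positive wealth. In round $t$ the weighted total changes by $G_t(\hat y_t,j_t)(y_t-u_t)$.

In the first two cases of Step 3, this change is nonpositive for both values of $y_t$. In the third case, $G_t$ is positive on the leftmost cell and negative on the rightmost cell, so suitable cells $c,c'$ exist. The forecast $u_t$ does not depend on the choice between them. Given the past and $x_t$, that choice is independent of $y_t$. The expected change is therefore zero. ∎

**Proof of Lemma 1.** Condition on the history at the start of the phase, and freeze all processes when the phase ends. By Lemma 2 and Ville's inequality, with probability at least $1-\delta'/2$ the weighted wealth never exceeds $2/\delta'$. On this event, each of $\mathsf A_j,\mathsf B_j,\mathsf E_j$ always has wealth at most $12\cdot2^{J-j}/\delta'\le e^{L_j}$.

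Fix a time $\tau$ in the phase and a level $j$. Write $q=2^{-j}$ and $n=|\Delta_j|$. The three bettors of this level have rate $\lambda=q/8$.

*Proof of (E1).* On $\Delta_j\setminus\Delta_{j+1}$ with $j<J$, we have $|u_t|\ge q/2=4\lambda$. Sum (3) over this layer and apply Lemma 3 to $\mathsf A_j$. The last term of (3) cancels the first term of the bound in Lemma 3. What remains is at most
$$\frac8q\Big(44d+9d\ln(1+q^2n/d)+2L_j\Big),$$
which gives (E1).

*Proof of (E2).* Apply Lemma 3 to $\mathsf B_j$ and use $\ln(1+v)\le v$. For every $h\in\mathcal H$,
$$\sum_{t\in\Delta_j}\xi_t\frac{h(x_t)-\hat y_t}2\le13\lambda n+\frac{44d+2L_j}\lambda\le2qn+\frac{352d+16L_j}q.\tag{7}$$
Together with (3), this gives (E2).

*Proof of (E3).* In the agnostic protocol (E3) is trivial. Otherwise, let $h^*$ agree with the clean labels up to time $\tau$. Inequality (2) for $\mathsf E_j$ gives
$$\sum_{t\in\Delta_j}\xi_t\hat y_t\le\frac{qn}2+\frac{8L_j}q.$$
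On $\Delta_j$ we have $|u_t|\le q$. Combining these facts with (7) for $h^*$,
$$\sum_{t\in\Delta_j}y_ty_t^*=\sum_{t\in\Delta_j}\Big(u_ty_t^*+\xi_t\big(h^*(x_t)-\hat y_t\big)+\xi_t\hat y_t\Big)\le\frac{11}2qn+\frac{704d+40L_j}q.\tag{8}$$

Condition on the past and on the choices of both players in round $t$. Then $y_ty_t^*$ is a $\pm1$ variable with mean $m_t$, and membership of $t$ in $\Delta_j$ is already determined. By Hoeffding's lemma,
$$\exp\Big(q\sum_{t\in\Delta_j}(m_t-y_ty_t^*)-\frac{q^2|\Delta_j|}2\Big)$$
is a supermartingale. By Ville's inequality, it stays at most $e^{L_j}$ at all times and for all $j$, except with probability $\sum_je^{-L_j}\le\delta'/2$. On that event, (8) yields
$$\sum_{t\in\Delta_j}m_t\le6qn+\frac{704d+41L_j}q.$$

At least $n-N_\tau(8q)$ rounds of $\Delta_j$ have margin above $8q$, and all margins are nonnegative. The left side is therefore at least $8q(n-N_\tau(8q))$. Rearranging gives $n\le4N_\tau(8q)+352(d+L_j)/q^2$, which is (E3). ∎

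**Proof of Lemma 4.** Take a shattered tree of depth $d$ and a uniformly random path in it. If $N(q)<1$, present the root with margin $1$ in every round. This forces $\mathbb EM_T\ge1/2$, which suffices.

Otherwise, present the nodes of the path in order, each $\lfloor1/q^2\rfloor$ times. Use the path's labels as clean labels, with margin $q$. Stop after $\min\{\lfloor N(q)\rfloor,\,d\lfloor1/q^2\rfloor\}$ rounds, and fill the remaining rounds with the root at margin $1$. This adversary obeys $N$.

The clean label of a node is uniform and independent of everything before its first presentation. After $n\le1/q^2$ observations of the node, let $P_+$ and $P_-$ be the laws of these observations under the two clean labels. By Cauchy–Schwarz, the probability of a clean mistake is at least
$$\frac12\sum\min(P_+,P_-)\ge\frac14\Big(\sum\sqrt{P_+P_-}\Big)^2=\frac14(1-q^2)^n\ge\frac14\Big(\frac34\Big)^4\ge\frac1{16}.$$
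There are at least $\frac12\min\{N(q),d/q^2\}$ such rounds. ∎

**Proof of Lemma 5.** Put
$$\beta_i=\frac{\ell_i}{20},\qquad n_i=\Big\lfloor\frac{\beta_i}{q_i^2}\Big\rfloor,\qquad H_i=e^{7\beta_i},\qquad\omega=\frac1{1+H_1\cdots H_r}.$$
The hypotheses give $\beta_i\ge2i$, $n_i\ge\beta_i/(2q_i^2)$ and $H_1\cdots H_i\le e^{14\beta_i}$.

For $n\le n_i$ independent labels, let $\Lambda$ be the likelihood ratio of mean $+q_i$ to mean $-q_i$. Since $q_i\le1/2$,
$$\mathbb E_+\Lambda=\mathbb E_-\Lambda^2=\Big(1+\frac{4q_i^2}{1-q_i^2}\Big)^n\le e^{6\beta_i}.\tag{9}$$

*One candidate.* A *candidate* is a fresh instance whose clean label is positive with probability $\omega$. It passes through stages $r,r-1,\dots,1$ until it is dropped. In stage $i$ it is presented $n_i$ times with margin $q_i$, and the adversary then computes $\Lambda$ from those labels.

- If $\Lambda>H_i$, the candidate is dropped.
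- If $\Lambda\le H_i$, a positive candidate continues, and a negative candidate continues with probability $\Lambda/H_i$.

Let $\sigma_i$ be the probability that a positive candidate reaches stage $i$. By (9) and Markov's inequality, $\sigma_i\ge1-\sum_{i'}e^{-\beta_{i'}}\ge1/2$.

For any string of stage-$i$ labels, the probability of producing that string and continuing is exactly $H_i$ times smaller for a negative candidate than for a positive one. This has two consequences. First, given that stage $i$ is reached, the labels from the earlier stages have the same law for both signs. Second,
$$\mathbb P(\text{positive, reaches }i)=\omega\sigma_i,\qquad\mathbb P(\text{negative, reaches }i)=\frac{(1-\omega)\sigma_i}{H_{i+1}\cdots H_r}=\omega\sigma_iH_1\cdots H_i.\tag{10}$$

Fix the history before the candidate, and fix one of the $n_i$ positions in stage $i$. Let $v_\pm$ be the probability that the learner predicts $+1$ there, given that the candidate has sign $\pm$ and reaches the stage. The two laws of the learner's observations differ only in the labels of the current stage. By (9) and Cauchy–Schwarz, $v_+^2\le H_iv_-$. By (10), the probability that this position is reached and produces a clean mistake is at least
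$$\omega\sigma_i(1-v_++H_iv_-)\ge\omega\sigma_i(1-v_++v_+^2)\ge\frac{3\omega}8.\tag{11}$$

*The adversary.* Let $k=\lfloor d/(4\omega)\rfloor$, so that $d/8\le k\omega\le d/4$. Give stage $i$ the budget
$$B_i=2^{-i}N(q_i)=\frac{2^{-i}d\,e^{20\beta_i}}{q_i^2}.$$
The adversary runs up to $k$ independent candidates in succession. It starts the next candidate only if fewer than $d$ earlier candidates were positive and each stage $i$ has used at most $B_i/2$ rounds so far. It fills all remaining rounds with a reserved negative instance at margin $1$.

The clean labels are realizable by $\mathcal S_d$. Since $n_i\le B_i/2$, stage $i$ never exceeds its budget. Moreover $\sum_{i:q_i\le q}B_i\le N(q)\le T$ for every $q$. Hence the construction fits in $T$ rounds and obeys $N$.

*Each candidate is started with probability at least $1/2$.* The candidates do not depend on the learner, so for this estimate we may generate all $k$ of them in advance. By Markov's inequality, the probability that at least $d$ are positive is at most $1/4$. By (10), their expected total number of stage-$i$ rounds is at most
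$$k\omega(1+e^{14\beta_i})\,n_i\le\frac{d\,e^{15\beta_i}}{2q_i^2}.$$
This total therefore exceeds $B_i/2$ with probability at most $2^ie^{-5\beta_i}\le(2e^{-10})^i$. These probabilities sum to less than $1/4$. So with probability at least $1/2$, all candidates are started.

Whether a candidate is started depends only on earlier candidates, so (11) applies conditionally on its being started. The expected number of clean mistakes at margin $q_i$ is therefore at least
$$\frac k2\cdot\frac{3\omega}8\cdot n_i\ \ge\ \frac{3d}{128}\cdot\frac{\ell_i}{40q_i^2}\ \ge\ \frac{d\ell_i}{2000q_i^2}.\qquad∎$$

## Appendix B: Concentration Inequalities

Fix $\lambda\le1/4$, instances $x_1,\dots,x_n$ and a concept $h\in\mathcal H$. Put $\psi=\ln(1+n\lambda^2/d)$. We write $\mathrm{dist}$ for Hamming distance over these $n$ steps, and regard $\pi_\lambda$ as a distribution on the first $n$ marks. The following lemma is our variant of the fractional covering bound of [ABD+21].

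**Lemma 6.** *For every $\theta\in[\lambda^2,1]$, there is a distribution $Q$ on lazy experts such that*
$$\mathbb E_{g\sim Q}\,\mathrm{dist}(g,h)\le\frac d\theta\qquad\text{and}\qquad\mathrm{KL}(Q\,\|\,\pi_\lambda)\le d\ln\frac\theta{\lambda^2}+3d\psi.$$

**Proof.** The output $g_s$ depends only on the marks before step $s$, so we can generate the marks in order. If $g_s\ne h(x_s)$, mark step $s$ with probability $\theta$. Otherwise leave it unmarked. Let $Q$ be the resulting distribution.

Each update retains $h$ in $V$ and strictly lowers $\mathrm{Ldim}(V)$. Hence at most $d$ steps are marked. The expected number of marks equals $\theta\,\mathbb E_Q\,\mathrm{dist}(g,h)$, which proves the first bound.

For the second, consider the ratio $Q/\pi_\lambda$ at any pattern of marks in the support of $Q$. Each marked step contributes a factor
$$\theta/\rho_s\le\theta/\rho_n=(\theta/\lambda^2)e^\psi,$$
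and this upper bound is at least $1$. Each unmarked step contributes at most $1/(1-\rho_s)\le e^{2\rho_s}$, because $\rho_s\le1/16$. Finally,
$$\sum_{s\le n}\rho_s\le\int_0^n\frac d{v+d/\lambda^2}\,\mathrm dv=d\psi.$$
The ratio is therefore at most $(\theta/\lambda^2)^de^{3d\psi}$. ∎

**Proof of Lemma 3.** Consider a mixture, under a prior $\pi$, of elementary bettors with a common rate $\mu$. Let $\overline W$ be its wealth after $n$ steps. For every distribution $Q$, Jensen's inequality gives $\ln\overline W\ge\mathbb E_Q\ln W_n-\mathrm{KL}(Q\|\pi)$. Together with (2), this yields
$$\mathbb E_Q\sum_{s\le n}z_s\xi_s\le4\mu\,\mathbb E_Q\sum_{s\le n}z_s^2+\frac{\mathrm{KL}(Q\|\pi)+\ln\overline W}\mu.\tag{12}$$
This inequality is deterministic, so $Q$ may depend on $h$ and on the whole sequence.

For $0\le i\le K$, put $\lambda_i=2^i\lambda$, so that $\lambda_K=1/4$. Let $Q_i$ be the distribution from Lemma 6 with $\theta=\lambda_i^2$, and draw independent experts $g^i\sim Q_i$. Then
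$$\mathbb E\,\mathrm{dist}(g^i,h)\le d/\lambda_i^2,\qquad\mathrm{KL}(Q_i\|\pi_\lambda)\le2di+3d\psi.$$
Component $i$ of $\mathrm{Chain}(\lambda)$ has weight $2^{-i-1}$, so the logarithm of its wealth is at most $w+i+1$. We use the decomposition
$$h(x_s)-b_s=(g_s^0-b_s)+\sum_{i=1}^K(g_s^i-g_s^{i-1})+(h(x_s)-g_s^K).$$

For the first part, apply (12) to component $0$ with $Q=Q_0$. Since $\mathrm{dist}(g^0,b)\le\mathrm{dist}(h,b)+\mathrm{dist}(g^0,h)$,
$$\mathbb E\sum_s\xi_s\frac{g_s^0-b_s}2\le4\lambda\,\mathrm{dist}(h,b)+\frac{4d+3d\psi+w+1}\lambda.$$

For $i\ge1$, apply (12) to component $i$ with $Q=Q_i\otimes Q_{i-1}$. Since $\mathbb E\,\mathrm{dist}(g^i,g^{i-1})\le5d/\lambda_i^2$,
$$\mathbb E\sum_s\xi_s\frac{g_s^i-g_s^{i-1}}2\le\frac{20d+4di+6d\psi+w+i+1}{2^i\lambda}.$$
Using $\sum_{i\ge1}2^{-i}=1$ and $\sum_{i\ge1}i2^{-i}=2$, these bounds sum to at most $(28d+6d\psi+w+3)/\lambda$.

For the last part, $|\xi_s|\le2$ gives
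$$\mathbb E\sum_s\xi_s\frac{h(x_s)-g_s^K}2\le2\,\mathbb E\,\mathrm{dist}(g^K,h)\le32d\le\frac{8d}\lambda.$$

The total is at most $4\lambda\,\mathrm{dist}(h,b)+(40d+4+9d\psi+2w)/\lambda$. Since $d\ge1$, the lemma follows. ∎
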